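# Hamiltonian Learning Using Two-Outcome Echoes Requires Quadratically Many Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted quantum simulator can learn the Hamiltonian of an untrusted one by trying to undo its evolution and asking whether the initial state has returned. Each answer is one bit, so learning $d$ parameters to quadratic loss $\delta$ takes $\Omega(d\log(1/\delta))$ experiments. We show that this count is far from attainable. For every analytic Hamiltonian model and every fixed initial state, $\Omega(d^2\log(1/\delta))$ echoes are needed as $\delta\to0$, however the times and inversions are adapted. If the measurement resolves $r$ states, the bound is $\Omega(d^2\log(1/\delta)/r)$. A polynomial-time algorithm attains it for every Ising graph and every $1\le r\le d$. The lower bound holds because an echo can be predicted from a small random sample of the energy levels.

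---

Analog quantum simulators are useful only if their Hamiltonians can be determined. Wiebe, Granade, Ferrie and Cory [1] proposed doing this with a second, trusted simulator. A state evolves on the unknown device and is swapped into the trusted one, which runs a guessed Hamiltonian backwards and measures. The loss can then fall exponentially with the number of experiments, and the method has been demonstrated in the laboratory [2].

Two different measurements appear in [1]. The argument that updates are efficient is made for the *echo*, which records only whether the initial state returned. The numerical experiments keep the outcome on every qubit, and suggest that $O(d\log(1/\delta))$ experiments suffice. The authors note that two-outcome measurements need $\Omega(d\log(1/\delta))$ experiments, and leave the tightness of this bound undecided. We ask how the number of experiments depends on how much of the outcome is kept.

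Much is now known about the evolution time needed to learn a Hamiltonian [3–5]. For the coefficient of $\log(1/\delta)$ in the number of experiments, the best lower bounds we know of still come from counting outcomes [1, 6] and are linear in $d$. Penalties for coarse data are known in derivative-free optimization [7], in variational algorithms [8] and in tomography with few outcomes [9, 10]. These are the closest precedents, but they concern shot-noise-limited problems. Here the evolution time is unrestricted, so one experiment can have arbitrarily large Fisher information and the posterior can have arbitrarily many peaks.

Our approach makes no assumption about the posterior. We introduce an observer who is told the exact values of at most $d/2$ randomly chosen energies. This leaves half of the parameter directions unknown. Yet it lets the observer predict any echo, at any evolution time, by Monte Carlo sampling in the manner of [11]. An outcome that can be predicted well carries little information about the remaining directions.

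To be precise, let $H(x)$ be an $n$-qubit Hamiltonian that is real analytic in $x$ near the cube $[-\frac12,\frac12]^d$, and let the true parameter $X$ be uniform on this cube. An experiment prepares a pure *probe* state, possibly entangled with ancillas, evolves it under $H(X)$ for a time $t$, and applies a POVM $\{M_0,M_1,\dots\}$. The POVM includes any inversion or other processing by the trusted simulator. It has *width* $r\ge1$ if

$$\sum_{i\ge1}\operatorname{tr}M_i\le r .$$

An echo has width 1. A measurement that resolves $r$ orthonormal states and merges all other outcomes has width $r$. A protocol performs $N$ experiments, each chosen using earlier outcomes and private randomness. It *achieves loss* $\delta$ if its estimate satisfies $\|\hat x-X\|_2^2\le\delta$ with probability at least $1/2$. Below, $c>0$ denotes a small absolute constant.

*Suppose that the probes come from a fixed list of $b\le d/4$ states and that every measurement has width $r$. Then any protocol that achieves loss $\delta$ has*

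$$N\ \ge\ c\,\frac{d^2}{br}\,\ln\frac1\delta\qquad(\delta\le\delta_0), \tag{1}$$

*where $\delta_0>0$ depends only on the model. If $H(x)=H_0+\sum_a x_aH_a$ with commuting terms, then*

$$N\ \ge\ c\,\frac{d^2}{br}\,\ln\frac d\delta\qquad(\delta\le cd). \tag{2}$$

We prove this in Appendix A. Random probes, which [1] suggests as the typical choice, do not help. If $2^n\ge d^2$ and each echo uses a fresh state from a 2-design, drawn after the time and the inversion are chosen, then (1) and (2) hold with $b=r=1$. In particular, if echoes on a fixed or random probe give a median loss $Ae^{-\gamma N}$, then $\gamma=O(1/d^2)$. No rule for choosing times and inversions can recover the exponent $1/d$ seen in [1] with full readout.

The bound is sharp for the models studied in [1]. Let $G$ be any graph with $d$ edges, and let

$$H(x)=\sum_{e\in G}x_eZ_e,\qquad Z_{(i,j)}=\sigma_z^{(i)}\sigma_z^{(j)} .$$

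*For each integer $1\le r\le d$, there is a polynomial-time protocol of width $r$ that, for every $x$ in the cube, $\delta\le d$ and $\eta\le1/2$, has loss at most $\delta$ with probability $1-\eta$ after*

$$N=O\!\left(\frac{d^2}{r}\log\frac{d}{\delta\eta}\right) \tag{3}$$

*experiments.* It uses only the probe $|+\rangle^{\otimes n}$, Ising inversions on $G$, and readout in the $\sigma_x$ basis (Appendix B). For this probe, with $d\ge4$ and $\delta\le cd$, the optimal number of experiments is therefore

$$N=\Theta\!\left(\frac{d^2}{r}\log\frac d\delta\right)\qquad\text{on every graph.}$$

When $G$ is a line, the dependence of (2) on $b$ is also sharp.

This affects the total cost in [1], which is the number of experiments times the cost of an update. The update cost is estimated there to be proportional to the mean, over outcomes $D$, of

$$\max_k\frac{\Pr(D|x_k)\,(1-\Pr(D|x_k))}{\Pr(D)^2},$$

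where the $x_k$ are the hypotheses under consideration. When $D$ is drawn from the predictive distribution $\Pr(D)$, each possible outcome that has probability at most $1/2$ under every hypothesis adds at least $1/2$ to this mean. For a list of $r$ such outcomes, the product of this mean and $N$ is $\Omega(d^2\log(1/\delta))$, whatever $r$ is.

A two-outcome measurement can also have large width, as the readout of a single qubit does. On the line, such measurements meet the counting bound. On the complete graph they face a different obstruction.

*For any model, suppose that each POVM has at most $\ell$ outcomes, that the probes have $n$ qubits including ancillas, and that each run uses at most $K$ distinct, adaptively chosen pairs of probe and time. Then achieving loss $\delta\le cd$ requires*

$$N\ \ge\ c\,\frac{d^2\ln^2(d/\delta)}{\ell Kn}. \tag{4}$$

The usual geometric sequence of times has $K=O(\log(d/\delta))$. For the complete graph and such a sequence, (4) shows that *every* two-outcome scheme with probe $|+\rangle^{\otimes n}$ needs $\Omega(d^{3/2}\log(d/\delta))$ experiments. Single-qubit readout attains this whenever $\ln(d/\delta)\le e^n$. Both claims are proved in Appendix C.

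In conclusion, an echo is worth $O(1/d)$ bits on average, and for Ising models the number of experiments trades exactly against the number of resolved outcomes. The results have three limitations. We have not estimated $\delta_0$ for non-commuting models, some of which appear to learn much more slowly than (1) allows [12]. We do not know whether the restriction on the number of times can be removed from the complete-graph bound. Finally, (1) and (2) concern one uninterrupted evolution per experiment, as in [1], and do not cover interleaved control.

## Appendix A: Limits on Learning from Narrow Measurements

### 1. Information needed to learn

Let $Y$ be the record of the protocol, including its randomness, and let $V$ be information given only to the observer. Suppose that any guess made from $V$ and independent randomness has loss at most $\delta$ with probability at most $q_*$. If the protocol has loss at most $\delta$ with probability at least $\alpha$, then

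$$I(X;Y\mid V)\ \ge\ \alpha\ln(1/q_*)-\ln2. \tag{A1}$$

This is Fano's inequality. The left side is the relative entropy between the true law and the law in which $X$ and $Y$ are conditionally independent given $V$. The success event has probability at least $\alpha$ under the first law and at most $q_*$ under the second, and data processing gives (A1).

We will also use the fact that a $k$-dimensional ball of radius $s$ has volume at most $(2\pi es^2/k)^{k/2}$.

### 2. Predicting an outcome from sampled energies

Fix mutually orthogonal projectors $\Pi_j$ that sum to the identity, a probe $\psi$, and an integer $m\ge1$. Put

$$w_j=\|\Pi_j\psi\|^2,\qquad \chi_j=e^{-iE_jt}\,\Pi_j\psi,\qquad \chi=\sum_j\chi_j .$$

Suppose that the state actually measured is within distance $m^{-1/2}$ of $\chi$, and let $p_i$ be its outcome probabilities under a POVM of width $r$. We may assume that each $M_i$ with $i\ge1$ is nonzero. We construct a prediction of $p$ from $2m$ sampled energies.

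Draw labels $j_1,\dots,j_m$ independently from $w$, and set

$$\hat\chi=\frac1m\sum_{k=1}^m\frac{\chi_{j_k}}{w_{j_k}},\qquad \xi=\hat\chi-\chi .$$

The estimate $\hat\chi$ is unbiased and involves only the sampled energies. The vectors $\chi_j/\sqrt{w_j}$ with $w_j>0$ are orthonormal, so every linear map $B$ satisfies

$$\mathbb E\|B\xi\|^2\le\frac1m\sum_{j:\,w_j>0}\frac{\|B\chi_j\|^2}{w_j}\le\frac{\operatorname{tr}B^\dagger B}{m}. \tag{A2}$$

Also, $\langle\chi|\chi_j\rangle=w_j$, so $\langle\chi|\xi\rangle=0$ for every sample.

For $i\ge1$, let $A_i=\|M_i^{1/2}\hat\chi\|$. By (A2), the root-mean-square sampling error is at most $(\operatorname{tr}M_i/m)^{1/2}$. Replacing $\chi$ by the actual state changes $\|M_i^{1/2}\chi\|$ by at most the same amount. Hence

$$\mathbb E(A_i-\sqrt{p_i})^2\le v_i:=4\operatorname{tr}M_i/m .$$

The remaining outcome needs more care, since $M_0$ has large trace and $p_0$ may be tiny. Put

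$$M=I-M_0,\qquad \beta=\|M_0^{1/2}\chi\|,\qquad A_0=\big(1-\langle\hat\chi|M|\hat\chi\rangle\big)_+^{1/2}.$$

Because $\langle\chi|\xi\rangle=0$,

$$1-\langle\hat\chi|M|\hat\chi\rangle=\beta^2+F-\|M^{1/2}\xi\|^2,\qquad F=2\operatorname{Re}\langle\chi|M_0|\xi\rangle .$$

Taking $B=\langle\chi|M_0$ in (A2) gives $\mathbb EF^2\le4\|M_0\chi\|^2/m\le4\beta^2/m$. Moreover,

$$|A_0-\beta|\le\|M^{1/2}\xi\|+|F|/\beta ,$$

where the last term is absent if $\beta=0$. The root mean square of the right side is at most $(\sqrt r+2)/\sqrt m$. Since $|\beta-\sqrt{p_0}|\le m^{-1/2}$, we obtain

$$\mathbb E(A_0-\sqrt{p_0})^2\le v_0:=16r/m .$$

Now obtain $A_i'$ in the same way from a second, independent sample, and define

$$q_i=\tfrac12(A_i^2+A_i'^2)+v_i .$$

We drop the index $i$ for a moment. The triangle inequality in $\mathbb R^3$ gives

$$(\sqrt q-\sqrt p)^2\le\tfrac12(A-\sqrt p)^2+\tfrac12(A'-\sqrt p)^2+v,$$

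and the right side has mean at most $2v$. There are two cases.

- If $q\ge p/8$, then $(p-q)^2/q\le15(\sqrt p-\sqrt q)^2$.
- If $q<p/8$, then $(p-q)^2/q\le p^2/v$. In this case both $A$ and $A'$ are below $\sqrt p/2$, which has probability at most $(4v/p)^2$.

Thus $\mathbb E(p-q)^2/q\le30v+16v=46v$.

Let $\bar q=q/\sum_iq_i$. Using $\ln s\le s-1$ and $\sum_iv_i\le20r/m$, we conclude that

$$\mathbb E\,\mathrm{KL}(p\|\bar q)\le\mathbb E\sum_i\frac{(p_i-q_i)^2}{q_i}\le\frac{920\,r}{m}. \tag{A3}$$

Neither the distribution of the labels nor this bound depends on $t$ or on the choice of the width-$r$ POVM.

### 3. Commuting models

Take the $\Pi_j$ to be the joint eigenprojectors, so that the energies $E_j(x)$ are affine and $\chi$ is the actual state. Let $m=\lfloor d/(4b)\rfloor\ge d/(8b)$. For each of the $b$ probes, draw $2m$ labels as above. There are at most $\rho=\lfloor d/2\rfloor$ labels in all, so the gradients of their energies lie in a subspace $W$ of dimension $\rho$.

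Let $V$ consist of the labels and the projection of $X$ onto $W$. Then $V$ determines every sampled energy.

Expand $I(X;Y|V)$ by the chain rule. Choosing an experiment contributes nothing, since the choice depends only on the earlier record and fresh randomness. An outcome contributes at most the expected relative entropy between its true law and any prediction made from $V$ and the choice of experiment. The labels are independent of $(X,Y)$, so (A3) applies for each value of $X$ and each choice. Therefore

$$I(X;Y\mid V)\le\frac{920\,rN}{m}\le\frac{7360\,brN}{d}. \tag{A4}$$

It remains to bound $q_*$. The projection of the cube onto $W$ lies in a ball of radius $\sqrt d/2$. On each fibre of the projection, a guess based on $V$ succeeds only within a ball of radius $\sqrt\delta$. Since $d/3\le\rho\le d/2$, Fubini's theorem gives

$$q_*\le\left(\frac{\pi ed}{2\rho}\right)^{\rho/2}\left(\frac{2\pi e\delta}{d-\rho}\right)^{(d-\rho)/2}\le\left(\frac{455\,\delta}{d}\right)^{d/4}$$

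for $\delta\le d/455$. By (A1) with $\alpha=1/2$, we have $I(X;Y|V)\ge(d/16)\ln(d/\delta)$ for $\delta\le cd$. Comparing with (A4) proves (2).

### 4. Non-commuting models

We restrict to a region where the eigenprojectors barely move. The number of distinct eigenvalues of $H(x)$ is the rank of the Hankel matrix $[\operatorname{tr}H(x)^{k+l}]_{0\le k,l<2^n}$. By analyticity, this number is maximal outside a closed null set. On the complement, the distinct eigenvalues $E_j(x)$, listed in increasing order, and their projectors $\Pi_j(x)$ are analytic.

Outside a further closed null set, each of the finitely many maps $(E_j)_{j\in L}$ has locally constant rank. By the constant rank theorem, almost every point therefore has a neighbourhood with two properties.

1. For each $L$ with $|L|\le\rho$, there is a smooth bi-Lipschitz chart in which $(E_j)_{j\in L}$ depends only on the first $\rho$ coordinates.
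2. Any two of its points satisfy $\sum_j\|\Pi_j(x)-\Pi_j(x')\|\le d^{-1/2}$.

Cover three quarters of the parameter volume by finitely many disjoint cubes, each inside such a neighbourhood. On at least one of them, say $U$, the protocol has conditional success probability at least $1/4$. We condition on $X\in U$.

Take $\Pi_j$ to be the projectors at the centre of $U$, and take $E_j=E_j(X)$. By the second property, the actual state is within $d^{-1/2}\le m^{-1/2}$ of $\chi$ *for every $t$*. Draw the labels as before, and let $V$ consist of the labels and the first $\rho$ coordinates of $X$ in their chart. Then (A4) holds unchanged.

When these $\rho$ coordinates are fixed, the parameters on which a guess succeeds form a set of diameter at most $2\sqrt\delta$. Fubini's theorem in the chart gives $q_*\le C_H\delta^{d/4}$ for $\delta\le1$. There are finitely many cubes and charts, so $C_H$ depends only on the model. Now (A1) with $\alpha=1/4$ gives $I(X;Y|V)\ge(d/32)\ln(1/\delta)$ for all sufficiently small $\delta$. This proves (1).

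### 5. Random probes

Let $S$ be the evolution followed by the inversion, and put $\tau=2^{-n}\operatorname{tr}S$. For $\psi$ drawn from a 2-design,

$$\mathbb E\,|\langle\psi|S|\psi\rangle-\tau|^2=\frac{1-|\tau|^2}{2^n+1}.$$

The number $|\tau|^2$ is the return probability for a maximally entangled probe. Let $p'$ be the outcome law for that fixed probe, and let $q$ be the observer's prediction for it. For both outcomes, $\mathbb E(p_i-p_i')^2\le4\cdot2^{-n}$ and $q_i\ge4/m$. Hence

$$\mathbb E\sum_i\frac{(p_i-q_i)^2}{q_i}\le2\,\mathbb E\sum_i\frac{(p'_i-q_i)^2}{q_i}+\frac{4m}{2^n}\le\frac{1841}{m},$$

where we used $m\le d/4$ and $2^n\ge d^2$. This replaces (A3), and the rest of the proof is the same.

## Appendix B: Solution for Ising Models

Given a guess $y$, invert using $H(y-\theta/t)$, where $\theta$ is an offset of our choice. The resulting state is $e^{-iH(u+\theta)}|+\rangle^{\otimes n}$, with $u=t(x-y)$.

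Let $z,z'$ be independent and uniform in $\{\pm1\}^n$, and define $a\in\{0,\pm2\}^d$ by $a_{(i,j)}=z_iz_j-z_i'z_j'$. With no offset, the return probability is

$$P(u)=\mathbb E\cos(u\cdot a).$$

We have $\mathbb E\,aa^{\mathrm T}=2I$. Bonami's inequality states that $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for $q\ge2$ and every polynomial $f$ of degree two in independent uniform signs [13, Theorem 9.21]. Thus

$$\|u\cdot a\|_{L^q}\le(q-1)\sqrt2\,\|u\|. \tag{B1}$$

### 1. Refining a guess

Suppose that $\|x-y\|\le200s$. We obtain a new guess within $s/2$ of $x$, with probability at least $0.99$, from $O(d^2/r)$ experiments. The method is a randomized form of the parameter-shift rule [14].

Set $\kappa=1/200$, $t=\kappa/(200s)$ and $\omega=\kappa/\sqrt r$, so that $\|u\|\le\kappa$. Choose a uniformly random set $B$ of $r$ edges and independent signs $\sigma_e$. Take $\theta_e=\omega\sigma_e$ on $B$ and $\theta_e=0$ elsewhere. Resolve the $r$ states $Z_e|+\rangle^{\otimes n}$ with $e\in B$, which belong to the $\sigma_x$ basis, and merge all other outcomes. For $r=1$ this is an echo whose inversion is shifted by a phase $\pi/2$ on one edge.

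Write $\mathbf 1_e$ for the unit vector of edge $e$. If outcome $e$ occurs, record

$$g=\frac{d}{r\sin2\omega}\,\sigma_e\mathbf 1_e,$$

and otherwise record $g=0$.

Outcome $e$ has probability $P(u+\theta+\frac\pi2\mathbf 1_e)=\mathbb E\,(-1)^{a_e/2}\cos((u+\theta)\cdot a)$. Multiplying by $\sigma_e$ and averaging over the signs gives

$$\frac{\sin2\omega}{2}\;\mathbb E\Big[a_e\sin(u\cdot a)\,(\cos2\omega)^{|B\cap\operatorname{supp}a|-1}\Big].$$

Now average over the sets $B$ that contain $e$. By symmetry, the mean of the last factor is the same number $\lambda(a)$ for every $e\in\operatorname{supp}a$, and

$$1\ge\lambda(a)\ge(\cos2\omega)^r\ge1-2\kappa^2 .$$

Since $e\in B$ with probability $r/d$,

$$\mathbb Eg=\tfrac12\,\mathbb E\big[a\,\lambda(a)\sin(u\cdot a)\big],\qquad\text{whereas}\qquad u=\tfrac12\,\mathbb E\big[a\,(u\cdot a)\big].$$

The coordinates of $a/\sqrt2$ are orthonormal. Bessel's inequality, the bound $|\sin h-h|\le|h|^3/6$, and (B1) with $q=6$ give

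$$\|\mathbb Eg-u\|\le2\kappa^2\|u\|+42\|u\|^3\le44\kappa^3<\kappa/800 .$$

Also, $\|g\|^2\le d^2/(r\kappa^2)$ always. By Chebyshev's inequality, the average $\bar g$ of $O(d^2/r)$ repetitions is within $\kappa/400$ of $u$ with probability at least $0.99$. The new guess $y+\bar g/t$ is then within $s/2$ of $x$.

### 2. Checking a guess

We also need to distinguish $\|x-y\|\le s$ from $\|x-y\|>200s$. Perform an echo with no offset and with $t$ uniform on $[0,T]$, where $T=1/(100s)$. Related tests use Bonami's inequality [15] and random times [6].

Put $h=(x-y)\cdot a$. The probability of not returning is $\mathbb E(1-\cos th)$. In the first case this is at most $T^2\|x-y\|^2\le10^{-4}$.

In the second case, the Paley–Zygmund inequality and (B1) with $q=4$ show that $|h|\ge\|x-y\|$ with probability at least $1/324$. On this event $|Th|\ge2$, so the average of $1-\cos th$ over $t$ is $1-\sin(Th)/(Th)\ge1/2$. The probability of not returning is therefore at least $1/648$.

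A constant number of echoes thus distinguishes the two cases with error probability at most $0.01$.

### 3. Recovering from failed steps

Making every step reliable by repetition would cost an extra logarithmic factor. We avoid this by backtracking, as in noisy binary search [16].

Keep a stack of guesses $y_0=0,y_1,\dots$, and put $s_j=2^{-j}\sqrt d$. Call $y_j$ *good* if $\|x-y_j\|\le s_j$, and *bad* otherwise. In each round, check the top entry $y_j$ at scale $s_j$. If it is accepted, refine it and push the result. If it is rejected, remove it, unless it is $y_0$.

A round is *faulty* if it rejects a good entry, accepts an entry farther than $200s_j$ from $x$, or fails to refine an accepted entry within that distance. Given the past, a round is faulty with probability at most $1/50$. Hence, except with probability $e^{-cJ}$, at most $J/10$ of the first $J$ rounds are faulty.

A round that is not faulty either pushes a good entry or removes a bad one. It raises the number of good entries minus the number of bad entries by one, while a faulty round lowers this difference by at most one. Bad entries are created only in faulty rounds. After $J$ rounds, the stack therefore holds at least $0.8J$ good entries besides $y_0$, and at most $0.1J$ bad ones.

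Among the entries of index at least $J/2$, the good ones form a strict majority, and they lie within $s=2^{-J/2}\sqrt d$ of $x$. Output any of these entries that is within $2s$ of a strict majority of them. Such an entry exists, and it is within $3s$ of $x$. Taking $J=O(\log(d/\delta\eta))$ proves (3).

### 4. Several probes on the line

Suppose that $b$ divides $d$, that $r\le d/b$, and that $\delta\le1$. Split the line into $b$ equal segments. For each segment, use the uniform superposition of the spin configurations with $z_1=1$ and with $z_iz_{i+1}=1$ on every edge outside the segment.

The outside couplings contribute only a global phase, so the problem becomes that of a line with $d/b$ edges. Applying (3) to each segment, with loss $\delta/b$ and $\eta=1/(2b)$, gives $N=O(d^2\log(d/\delta)/(br))$. This matches (2).

## Appendix C: Bounds for Arbitrary Measurements

### 1. An observer with quantum memory

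To prove (4), we give the observer quantum states in place of energies. Whenever the protocol first uses a pair of probe and time, add $m$ copies of the evolved state to a register $Q$. We track $I(X;YQ)$, using a dimension bound of the kind familiar from random access codes [17].

Choosing an experiment leaves $I(X;YQ)$ unchanged. Adding $m$ copies raises it by at most $mn\ln2$, since the new copies are in a definite pure state given $X$ and $Y$.

Recording an outcome $D$ raises it by $I(X;D|YQ)$. Given $X$ and $Y$, the outcome is independent of $Q$. By data processing, the increase is therefore at most $\mathbb E\,\mathrm{KL}(p\|q)$ for any prediction $q$ that could be made by measuring $Q$. This measurement serves only to bound one term and is never performed, so the same copies serve for every experiment.

Consider applying the chosen POVM to the $m$ relevant copies. If outcome $i$ occurs $m_i$ times, predict $q_i=(m_i+1)/(m+\ell)$, padding the POVM with zero elements if necessary. The binomial bound $\mathbb E\,(m_i+1)^{-1}\le1/((m+1)p_i)$ gives

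$$\mathbb E\,\mathrm{KL}(p\|q)\le\mathbb E\sum_i\frac{p_i^2}{q_i}-1\le\frac{\ell-1}{m+1}.$$

Summing the increases and taking $m=\lfloor\sqrt{N\ell/(Kn)}\rfloor$, we find

$$I(X;Y)\le Kmn+\frac{N\ell}{m+1}\le2\sqrt{N\ell Kn}.$$

On the other hand, (A1) with trivial $V$ and $q_*=(2\pi e\delta/d)^{d/2}$ gives $I(X;Y)\ge(d/8)\ln(d/\delta)$ for $\delta\le cd$. This proves (4).

### 2. The complete graph and the line

On the complete graph, treat the $n-1$ couplings at each vertex $i$ separately. Suppose that they are known to Euclidean accuracy $s$, and take $t=1/(4s)$. The residual phases $u_k$ on the edges $(i,k)$ then satisfy $\|u\|\le1/4$. With an offset $-\pi/4$ on the edge $(i,j)$,

$$\tfrac12\langle\sigma_x^{(i)}\rangle=\tfrac12\sin2u_j\prod_{k\ne j}\cos2u_k .$$

This differs from $u_j$ by at most $2\|u\|^2|u_j|$. The vector of these expectations is thus within $1/32$ of $u$.

Estimate each expectation from $Cn$ shots. Apply Hoeffding's inequality to each direction in a $\frac12$-net of the unit sphere, which needs at most $5^n$ points. For a large absolute constant $C$, the sampling error has norm at most $1/16$ except with probability $e^{-3n}$. The total error is then below $1/8$, so $O(n^2)$ experiments halve $s$.

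Starting from $s=\sqrt n$, we need $O(\log(d/\delta))$ halvings, and all vertices use the same times. A union bound shows that all steps succeed with probability at least $1/2$ when $\ln(d/\delta)\le e^n$. The total is $O(n^3\log(d/\delta))$ experiments, which matches (4).

On the line, measure the product of $\sigma_x$ over all qubits to the left of an edge $e$. Its mean is $\cos2(u_e+\theta_e)$, so it reproduces the echo of a model with a single edge. Applying (3) to each edge, with loss $\delta/d$ and $\eta=1/(2d)$, gives $O(d\log(d/\delta))$ two-outcome experiments for $d\ge2$ and $\delta\le1$. The width therefore cannot be replaced by the number of outcomes in (1) and (2).

## References

[1] N. Wiebe, C. Granade, C. Ferrie and D. G. Cory, Phys. Rev. Lett. **112**, 190501 (2014); arXiv:1309.0876.

[2] J. Wang *et al.*, Nat. Phys. **13**, 551 (2017).

[3] H.-Y. Huang, Y. Tong, D. Fang and Y. Su, Phys. Rev. Lett. **130**, 200403 (2023).

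[4] A. Dutkiewicz, T. E. O'Brien and T. Schuster, arXiv:2304.07172.

[5] M. Shin and Y. Tong, arXiv:2609.26596.

[6] A. Abbas, N. Cerrato, F. Escudero Gutiérrez, D. Grinko, F. A. Mele and P. Sinha, arXiv:2509.09813.

[7] O. Shamir, *On the complexity of bandit and derivative-free stochastic convex optimization*, COLT (2013).

[8] A. Harrow and J. Napp, arXiv:1901.05374.

[9] A. Lowe and A. Nayak, arXiv:2207.14438.

[10] J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, arXiv:2502.18170.

[11] M. Van den Nest, Quantum Inf. Comput. **11**, 784 (2011).

[12] N. Wiebe, C. Granade, C. Ferrie and D. G. Cory, Phys. Rev. A **89**, 042314 (2014); arXiv:1311.5269.

[13] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[14] K. Mitarai, M. Negoro, M. Kitagawa and K. Fujii, Phys. Rev. A **98**, 032309 (2018).

[15] A. Bluhm, M. C. Caro, F. Escudero Gutiérrez, A. Oufkir and C. Rouzé, arXiv:2509.10239.

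[16] U. Feige, P. Raghavan, D. Peleg and E. Upfal, SIAM J. Comput. **23**, 1001 (1994).

[17] A. Nayak, *Optimal lower bounds for quantum automata and random access codes*, FOCS (1999).
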